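# Kernel Ambiguity Tubes in Ergodic Dynamics: The Optimal Growth Is Logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** How slowly can an ambiguity ball in the maximum mean discrepancy (MMD) grow under an ergodic stochastic system, if the kernel is chosen as well as possible? We study this question over all bounded continuous kernels that metrize weak convergence. For every ergodic Markov chain on $\mathbb R^d$ with a positive continuous transition density, we construct a kernel in which radii grow by a factor $O(\ln T)$ over $T$ steps. A bounded factor is achievable if and only if the chain is uniformly ergodic. For Langevin dynamics whose potential is convex outside a compact set, either some kernel contracts or the optimal growth has exact order $\ln T$. For stable linear systems with a bounded nonlinear residual we also find the sharp constant. This class contains the Ornstein–Uhlenbeck process, where Gaussian and Matérn kernels give exponential growth. A kernel built from the linear part alone keeps the logarithmic order for learned nonlinear models.

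## 1 Introduction

This paper determines how slowly a kernel ambiguity set can grow when it is pushed through a stable stochastic system. An ambiguity set is here a ball of probability laws in the MMD of a kernel $k$. An *ambiguity tube*, as in Zhu [1], is a sequence of such balls that contains the evolving state distribution.

**Problem 1.1 (Kernel design for ambiguity tubes).** *Let $G_k(T)$ be the largest factor by which the MMD between two initial laws can increase within $T$ steps. How slowly can $G_k(T)$ grow, for the best choice of $k$?*

MMD balls are attractive in distributionally robust optimization because they admit dual reformulations [2]. For a bounded kernel, $m$ samples also give a radius of order $m^{-1/2}$, whatever the data distribution. To propagate such a ball, the recursion of [1] multiplies its radius at each step by at least the norm of the learned embedded transition operator. Long-term guarantees involve a bound on all powers of that operator [3], or assume uniform geometric relaxation in the MMD [4]. One might expect a Poincaré inequality, which is assumed in [1], to supply such bounds. The test case of [1] shows the difficulty.

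**Example 1.2.** Sample the Ornstein–Uhlenbeck process $dX_t=-\alpha X_t\,dt+\sqrt{2/\beta}\,dW_t$ on $\mathbb R^d$ with lag $t$, and put $a=e^{-\alpha t}<1$. Wasserstein radii shrink by the factor $a^T$, and total variation radii never grow. For a Gaussian or Matérn kernel, however, $G_k(T)=a^{-dT/2}$ (Proposition 4.1). Faster mixing makes the tube grow faster.

We show that a better kernel removes almost all of this growth, and that no kernel removes all of it. Our contributions are the following.

**1.** We introduce the *path kernel*, which measures the embedded trajectory of a law in a weighted $H^{1/2}$ norm in time. It satisfies $G_k(T)=O(\ln T)$, with one kernel for all horizons and no assumption on the mixing rate (Theorem 3.2).

**2.** We prove lower bounds for every bounded continuous kernel that metrizes weak convergence. Without uniform ergodicity, $G_k$ is unbounded (Theorem 3.3). For a large class of Langevin dynamics it is then at least of order $\ln T$ (Theorem 3.4). For stable linear systems with a bounded residual, the path kernel attains the best possible leading constant (Theorem 3.5).

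**3.** For a nominal linear model with a learned residual, we obtain a tube of radius $C\rho_0\ln(T+2)+C\Delta$, where $\rho_0$ is the initial radius and $\Delta$ is the model error. The kernel does not depend on the residual (Theorem 3.6).

## 2 Preliminaries

### 2.1 Dynamics

Let $P$ be a Markov transition kernel on $\mathbb R^d$. It acts on laws by $p\mapsto pP$ and on functions, as the Koopman operator, by $\phi\mapsto P\phi$. We write $B_R$ for the closed ball of radius $R$ about the origin, and $\|\sigma\|_{TV}=\sup_{|\phi|\le1}|\sigma(\phi)|$.

**Assumption 1.** $P$ has a jointly continuous, strictly positive density and an invariant probability measure $\mu$.

This assumption holds throughout. It has three standard consequences.

- **(P1)** The map $x\mapsto P(x,\cdot)$ is continuous in total variation, by Scheffé's lemma.
- **(P2)** For every ball $B$ there is $c\in(0,1]$ such that $P(x,\cdot)\ge c\,\nu_B$ for $x\in B$, where $\nu_B$ is the uniform law on $B$.
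- **(P3)** $\|P^n(x,\cdot)-\mu\|_{TV}$ decreases to zero, by Doob's theorem [5]. The convergence is locally uniform, by Dini's theorem.

The chain is *uniformly ergodic* if the convergence in (P3) is uniform on $\mathbb R^d$. The rate is then geometric. A sufficient condition is that $P^n(x,\cdot)$ dominates a fixed nonzero measure, for some $n$ and all $x$ [6, Theorem 16.0.2].

We treat two families in detail. Both satisfy Assumption 1 and contain Example 1.2. The first is the Langevin equation, sampled with a fixed lag:
$$dX_t=-\nabla V(X_t)\,dt+\sqrt{2/\beta}\,dW_t. \tag{1}$$
Here $V$ is smooth, solutions do not explode, and $\mu\propto e^{-\beta V}$ is a probability measure. The second is
$$X_{n+1}=AX_n+f(X_n)+\xi_n. \tag{2}$$
Here $A$ is invertible with spectral radius less than one, $f$ is bounded and continuous, and the $\xi_n$ are i.i.d. nondegenerate centered Gaussian vectors. We write $P_f$ for its transition kernel.

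### 2.2 Kernels and the maximum mean discrepancy

Let $k$ be a bounded positive definite kernel, with reproducing kernel Hilbert space (RKHS) $\mathbb H$ and feature map $\Phi$. Put
$$\kappa=\sup_x\|\Phi(x)\|,\qquad \mathcal Ep=\int\Phi\,dp,\qquad \operatorname{MMD}_k(p,q)=\|\mathcal Ep-\mathcal Eq\|\le\kappa\|p-q\|_{TV}.$$

**Definition 2.1.** A kernel is *admissible* if it is bounded and continuous, and $\operatorname{MMD}_k(p_n,p)\to0$ implies $p_n\to p$ weakly, for probability measures $p_n,p$.

The converse implication holds for every bounded continuous kernel. Gaussian and Matérn kernels are admissible [7]. Two numbers describe a kernel at infinity:
$$\delta_k=\lim_{R\to\infty}\delta_k(R),\qquad \delta_k(R)=\inf\{\operatorname{MMD}_k(p,\mu):p(B_R)=0\},$$
$$r_k=\lim_{R\to\infty}r_k(R),\qquad r_k(R)=\min_{z\in\mathbb H}\ \sup_{x\notin B_R}\|\Phi(x)-z\|\le\kappa.$$
Thus $\delta_k$ is the distance from equilibrium to infinity, and $r_k$ is the radius of the set of features of distant states.

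An admissible kernel has $\delta_k>0$, because laws that escape to infinity cannot converge weakly to $\mu$. If $\delta_k$ were zero, every ambiguity ball about $\mu$ would contain laws that violate any given bounded state constraint with probability one.

### 2.3 Ambiguity tubes

For an admissible kernel, define the gains
$$g_k(n)=\sup_{p\ne q}\frac{\operatorname{MMD}_k(pP^n,qP^n)}{\operatorname{MMD}_k(p,q)},\qquad G_k(T)=\max_{0\le n\le T}g_k(n).$$
They describe the exact tube issued from a small ball.

**Lemma 2.2.** *Let $R_n(q,\rho)=\sup\{\operatorname{MMD}_k(pP^n,qP^n):\operatorname{MMD}_k(p,q)\le\rho\}$. Then $R_n(q,\rho)\le g_k(n)\rho$. If $q$ has full support, then $R_n(q,\rho)/\rho\to g_k(n)$ as $\rho\downarrow0$.*

All proofs are in the appendices.

## 3 Propagating MMD ambiguity sets with optimal growth

### 3.1 The path kernel

Fix an admissible base kernel $k_0$, with RKHS $\mathbb H_0$ and embedding $\mathcal E_0$. The *embedded path* of a state $x$ is the sequence
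$$y_n(x)=\mathcal E_0P^n(x,\cdot)-\mathcal E_0\mu,\qquad n\ge0.$$
It tends to zero by (P3). We say that $k_0$ has *finite path length* if
$$\Lambda=\sup_x\sum_{n\ge0}\|y_{n+1}(x)-y_n(x)\|<\infty.$$

**Proposition 3.1.** *There is an admissible base kernel with finite path length.*

Let $u_n$ be proportional to $(n+1)^{-1}\ln^{-3/2}(n+2)$, with $\sum_{n\ge0}u_n=1$, and fix $\eta>0$. For a sequence $y=(y_n)_{n\ge0}$ in $\mathbb H_0$, put
$$[y]^2=\sum_{0\le n<l}\frac{\|y_l-y_n\|^2}{(l-n)^2\ln(l+1)},\qquad \|y\|_*^2=\sum_{n\ge0}u_n\|y_n\|^2+\eta^2[y]^2. \tag{3}$$
The sequences with $\|y\|_*<\infty$ form a Hilbert space. The *path kernel* is
$$k(x,x')=\langle y(x),y(x')\rangle_*. \tag{4}$$

**Theorem 3.2 (Logarithmic growth is always achievable).** *If $k_0$ is admissible and has finite path length, then the path kernel is admissible, all its gains are finite, and*
$$\limsup_{T\to\infty}\frac{G_k(T)}{\ln T}\le\frac1{\pi\eta}.$$

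To see why (3) is a natural choice, note that the path of a distant state resembles a step. It is nearly constant until the process reaches the bulk of $\mu$, and nearly zero afterwards. The first term of (3) can hardly distinguish two late steps, although the dynamics will eventually separate them. The second term gives a step roughly the same size whenever it occurs.

### 3.2 Lower bounds for all kernels

**Theorem 3.3 (Bounded tubes).**

*(i) If $P$ is uniformly ergodic, some admissible kernel has $g_k(1)<1$.*

*(ii) Otherwise, for every admissible $k$ and every $\rho>0$, there are laws $p,q$ and a time $n$ with*
$$\operatorname{MMD}_k(p,q)\le\rho,\qquad \operatorname{MMD}_k(pP^n,qP^n)\ge\delta_k-\rho.$$
*In particular, $G_k(T)\to\infty$ and $g_k(1)>1$.*

In the next two results, $\delta_k/r_k$ is read as $+\infty$ if $r_k=0$.

**Theorem 3.4 (Langevin dynamics).** *Consider (1). Assume either that $\nabla^2V\succeq0$ outside a compact set, or that $d=1$ and $\mu$ satisfies a Poincaré inequality. If $P$ is not uniformly ergodic, every admissible kernel satisfies*
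$$\liminf_{T\to\infty}\frac{G_k(T)}{\ln T}\ge\frac{\delta_k}{2\pi r_k}>0.$$
*Hence exactly one of two alternatives holds: some admissible kernel contracts, or the optimal growth has order $\ln T$.*

For example, take $V(x)=(1+|x|^2)^{b/2}$ plus any smooth compactly supported function. If $1\le b\le2$, the drift grows at most linearly, so the chain is not uniformly ergodic and the optimal growth is logarithmic. If $b>2$, Itô's formula gives $\sup_x\mathbb E_x|X_t|^2<\infty$ for $t>0$. The chain is then uniformly ergodic, and a contracting kernel exists.

For the family (2) we use an explicit base kernel:
$$k_0(x,x')=w(x)\,w(x')\,k_{\rm M}(x-x'),\qquad w(x)=(1+|x|^2)^{-1/2}. \tag{5}$$
Here $k_{\rm M}$ is the Matérn kernel whose RKHS is the Sobolev space $H^\ell(\mathbb R^d)$, for an integer $\ell>d/2$.

**Theorem 3.5 (Sharp constant).** *For the system (2), every admissible kernel satisfies*
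$$\liminf_{T\to\infty}\frac{G_k(T)}{\ln T}\ge\frac{\delta_k}{\pi r_k}.$$
*The kernel (5) is admissible and has finite path length. For every $\eta>0$, its path kernel satisfies*
$$\lim_{T\to\infty}\frac{G_k(T)}{\ln T}=\frac{\delta_k}{\pi r_k}=\frac1{\pi\eta}.$$

The bound is therefore attained for every value of $\delta_k/r_k$ in $(0,\infty)$. The coefficient of $\ln T$ can be made small only by making the kernel less sensitive to escaping mass.

### 3.3 Tubes for learned models

The path kernel depends on the dynamics, but a nominal model can be enough to construct it. Learning-based control often adds a kernel regression or Gaussian process residual $\hat f$ to a known model [8].

**Theorem 3.6.** *Let $k$ be the path kernel built from (5) and the linear system $P_0$. Suppose that the true residual $f$ is continuous, that $\hat f\in C^\ell$, and that*
$$\|f\|_\infty\le M,\qquad \max_{|\alpha|\le\ell}\ \sup_x\,(1+|x|)^{d+2}|\partial^\alpha\hat f(x)|\le M.$$
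*Put $\Delta=\sup_x(1+|x|)|f(x)-\hat f(x)|$. Then, for all laws $p,q$ and all $T\ge0$,*
$$\operatorname{MMD}_k\big(pP_f^T,\ qP_{\hat f}^T\big)\le C\ln(T+2)\operatorname{MMD}_k(p,q)+C\Delta.$$
*The constant $C$ depends only on $A$, the noise covariance, $\ell$, $\eta$ and $M$.*

Every Gaussian kernel regression estimate satisfies the hypothesis on $\hat f$ for some $M$. By Theorem 3.5 with $f=\hat f$, no admissible kernel allows the factor $\ln(T+2)$ to be replaced by $o(\ln T)$.

The lower bounds also apply to the regularized conditional mean embedding used in [1],
$$\hat{\mathcal P}_\lambda=\hat{\mathcal C}_{YX}(\hat{\mathcal C}_{XX}+\lambda)^{-1}.$$
Here the uncentered empirical covariance operators are formed from $m$ independent stationary transition pairs.

**Corollary 3.7.** *Let $k$ be admissible, with $\mathbb H$ dense in $L^2(\mu)$. For each $\lambda>0$ and $n$, the norm $\|\hat{\mathcal P}_\lambda^n\|$ converges almost surely as $m\to\infty$, and*
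$$\liminf_{\lambda\downarrow0}\ \lim_{m\to\infty}\|\hat{\mathcal P}_\lambda^n\|\ge g_k(n).$$
*Without uniform ergodicity, these limits are therefore not bounded uniformly in $n$ and $\lambda$.*

## 4 The Ornstein–Uhlenbeck process revisited

### 4.1 Translation-invariant kernels

Logarithmic growth cannot be obtained with a translation-invariant kernel.

**Proposition 4.1.** *Consider Example 1.2.*

*(i) Gaussian and Matérn kernels have $g_k(n)=a^{-dn/2}$.*

*(ii) Every admissible translation-invariant kernel has $\sum_n g_k(n)^{-2}<\infty$. In particular, $G_k(T)/\sqrt T\to\infty$.*

*(iii) Some admissible translation-invariant kernel has $G_k(T)=O(\sqrt T\,\ln^{3/4}T)$.*

### 4.2 A metric that is not an MMD

The logarithm comes from the Hilbert structure. A sampling error of order $m^{-1/2}$ does not force it.

**Proposition 4.2.** *For any $P$ satisfying Assumption 1, let $k_0$ be admissible with finite path length $\Lambda$. Then*
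$$D(p,q)=\sup_{n\ge0}\operatorname{MMD}_{k_0}(pP^n,qP^n)$$
*metrizes weak convergence and satisfies $D(pP,qP)\le D(p,q)$. The empirical law $\hat p_m$ of $m$ independent samples from any $p$ satisfies $\mathbb E\,D(\hat p_m,p)\le4\Lambda/\sqrt m$.*

For Example 1.2 we obtain the following comparison. All four geometries have sampling error $O(m^{-1/2})$.

| Geometry | Growth over $T$ steps |
|---|---|
| Gaussian or Matérn kernel | $a^{-dT/2}$ |
| Best translation-invariant admissible kernel | $T^{1/2+o(1)}$ |
| Best admissible kernel | order $\ln T$ |
| The metric $D$ | $1$ |

### 4.3 Further related works

Philipp et al. [9] proved that Gaussian RKHSs are invariant under suitable linear SDEs, with a norm bound that is exponential in time. Their bound is the upper bound for the Gaussian kernel in Proposition 4.1(i). Colbrook et al. [10] characterize boundedness and compactness of stochastic Koopman operators on a given RKHS. Inzerilli et al. [3] bound forecasting errors uniformly in time, in terms of the powers of a deflated learned operator. Kachaiev et al. [4] derive concentration from uniform relaxation in the MMD. These works take the kernel as given. To our knowledge, the logarithmic upper and lower bounds over all admissible kernels are new.

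Several ingredients are classical. The qualitative obstruction in Theorem 3.3(ii) is of the type of Grothendieck's double limit criterion [11]. The logarithm is that of triangular truncation [12], whose constant $1/\pi$ appears in [13]. Lemma B.1 below is a form of the margin bound for half-intervals of Forster, Schmitt, Simon and Suttorp [14], and we include a short proof. Logarithmic factorizations of step functions without a fixed horizon also occur in private counting [15]. A factorization controls individual orbits, whereas Theorem 3.2 must control the operator norm of each power on the whole RKHS.

The geometrically weighted sum used for Theorem 3.3(i) follows Rota's renorming [16]. Discounted trajectory kernels appear in [17]. Proposition 3.1 combines Nummelin's splitting [18] with the use of Wiener's lemma in renewal theory [19].

## 5 Discussion and future works

For the families studied here, failure of uniform ergodicity costs a factor of exact order $\ln T$ in the best kernel geometry. There is also a statement at finite radius. With the path kernel, no ball of small radius $\rho$ grows to radius $\delta_k/2$ before $e^{c/\rho}$ steps. With any admissible kernel, the constructions in Appendices B and C give a ball that does so within $e^{C/\rho}$ steps.

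The lower bounds concern bounded kernels. They do not exclude contraction for unbounded kernels, whose MMD is defined only on a restricted class of laws. For non-uniformly ergodic chains outside Theorems 3.4 and 3.5, we know only that the optimal growth is unbounded and $O(\ln T)$. We have not determined the best constant in Theorem 3.4. Efficient approximation of the series (3), and the design of one kernel for many feedback laws, remain open.

## A Derivation of the upper bound

Write $\operatorname{len}(y)=\sum_n\|y_{n+1}-y_n\|$. For an integer $\tau\ge1$, let $\mathbf 1_\tau$ be the scalar sequence that equals one for $n<\tau$ and zero otherwise.

**Lemma A.1.** *We have*
$$[\mathbf 1_\tau]^2\le\frac{2+\ln\tau}{\ln(\tau+1)}\le3.$$
*If $y_n\to0$, then $\|y\|_*\le\sqrt{1+3\eta^2}\,\operatorname{len}(y)$.*

*Proof.* There are $\min(h,\tau)$ pairs $0\le n<\tau\le l$ with $l-n=h$. Each has $\ln(l+1)\ge\ln(\tau+1)$, and $\sum_h\min(h,\tau)/h^2\le2+\ln\tau$. For the second claim, apply the triangle inequality to
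$$y=\sum_{\tau\ge1}(y_{\tau-1}-y_\tau)\mathbf 1_\tau. \tag{6}$$
∎

**Lemma A.2.** *As $T\to\infty$, uniformly in $y$,*
$$\|y_T\|\le\Big(\frac1{\pi\eta}+o(1)\Big)\ln T\;\|y\|_*.$$

*Proof.* For $W\subset\mathbb Z$, put $\mathcal D_W(b)=\sum_{n<l,\ n,l\in W}\|b_l-b_n\|^2/(l-n)^2$.

*Step 1: finitely supported sequences.* Let $b:\mathbb Z\to\mathbb H_0$ vanish outside $[-L,L]$. By Parseval's identity,
$$\mathcal D_{\mathbb Z}(b)=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(\omega)\|\hat b(\omega)\|^2d\omega,\qquad \psi(\omega)=\sum_{h\ge1}\frac{2-2\cos h\omega}{h^2}=\pi|\omega|-\frac{\omega^2}2.$$
Keeping only the pairs with $l>L$ shows that $\sum_n\|b_n\|^2\le(2L+1)\mathcal D_{\mathbb Z}(b)$. Take $\varepsilon=1/(L\ln L)$. Fourier inversion and the Cauchy–Schwarz inequality give, as $L\to\infty$,
$$\|b_0\|^2\le\Big(\frac1{2\pi}\int_{-\pi}^\pi\frac{d\omega}{\psi+\varepsilon}\Big)\Big(\mathcal D_{\mathbb Z}(b)+\varepsilon\sum_n\|b_n\|^2\Big)\le(1+o(1))\frac{\ln L}{\pi^2}\,\mathcal D_{\mathbb Z}(b). \tag{7}$$

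*Step 2: choice of a window.* Assume $\|y\|_*=1$. Then
$$\mathcal D:=\mathcal D_{[0,2T]}(y)\le\eta^{-2}\ln(2T+1).$$
Fix an integer $K$, and let $L$ range over the $K$ largest powers of two not exceeding $T$. Each of them exceeds $2^{-K}T$. Put
$$W_L=[T-L,T+L]\cap\mathbb Z,\qquad v_L=L^{-2}\sum_{n<l,\ n,l\in W_L}\|y_l-y_n\|^2.$$
A pair at distance $h$ can lie in $W_L$ only if $L\ge h/2$. The sum of $L^{-2}$ over such powers of two is at most $6/h^2$. Hence $\sum_Lv_L\le6\mathcal D$, and we can choose $L$ with $v_L\le6\mathcal D/K$.

Let $\bar y$ be the mean of $y$ over $W_L$. The variance identity and Jensen's inequality give
$$\sum_{n\in W_L}\|y_n-\bar y\|^2\le\frac{Lv_L}2,\qquad \|\bar y\|^2\le\frac1{(2L+1)u_{2T}}\le C\,2^K\ln^{3/2}T. \tag{8}$$

*Step 3: cutoff.* Let $\chi_n=(1-|n-T|/L)_+$. Put $b_n=\chi_n(y_n-\bar y)$ on $W_L$ and $b_n=0$ elsewhere. For a pair labelled so that $\chi_n\ge\chi_l$ and $\chi_n>0$,
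$$\|b_n-b_l\|\le\mathbf 1_{\{n,l\in W_L\}}\|y_n-y_l\|+(\chi_n-\chi_l)\|y_n-\bar y\|.$$
Moreover,
$$\sum_{l\ne n}\frac{(\chi_n-\chi_l)^2}{(l-n)^2}\le2\sum_{h\ge1}\min(L^{-2},h^{-2})\le\frac4L.$$
By Minkowski's inequality and (8),
$$\sqrt{\mathcal D_{\mathbb Z}(b)}\le\sqrt{\mathcal D}+\sqrt{2v_L}\le\big(1+\sqrt{12/K}\big)\sqrt{\mathcal D}.$$
Now $y_T=b_T+\bar y$. Apply (7) to a translate of $b$, and use the bound on $\bar y$ in (8). For fixed $K$ this gives
$$\|y_T\|\le\Big(\frac{1+\sqrt{12/K}}{\pi\eta}+o(1)\Big)\ln T.$$
Since $K$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 3.2.** Lemma A.1 gives $k(x,x)\le(1+3\eta^2)\Lambda^2$. Since $y_{n+1}(x)=\int y_n(z)P(x,dz)$,
$$\operatorname{len}\big(y(x)-y(x')\big)\le\|(y_1-y_0)(x)-(y_1-y_0)(x')\|+\Lambda\|P(x,\cdot)-P(x',\cdot)\|_{TV}. \tag{9}$$
By (P1) and Lemma A.1, the map $x\mapsto y(x)$ is continuous in $\|\cdot\|_*$. Hence $k$ is continuous.

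For laws $p,q$ we have $\operatorname{MMD}_k(p,q)=\|y\|_*$, where $y_n=\mathcal E_0(pP^n)-\mathcal E_0(qP^n)$. In particular $\operatorname{MMD}_k\ge\sqrt{u_0}\,\operatorname{MMD}_{k_0}$, so $k$ is admissible.

Advancing both laws by $T$ steps replaces $y$ by $S^Ty=(y_{n+T})_{n\ge0}$. The second term of (3) satisfies
$$[S^Ty]^2\le\sup_{l\ge1}\frac{\ln(l+T+1)}{\ln(l+1)}\,[y]^2=\log_2(T+2)\,[y]^2.$$
For $n>T$ we have $u_n\le Cu_{2n}\le Cu_{n+T}$. Therefore
$$\|S^Ty\|_*^2\le\max_{T\le j\le2T}\|y_j\|^2+\big(C+\log_2(T+2)\big)\|y\|_*^2.$$
Since $\|y_j\|^2\le\|y\|_*^2/u_j$, every gain is finite. Lemma A.2 gives $g_k(T)\le(1/(\pi\eta)+o(1))\ln T$, and the same bound follows for $G_k(T)$. ∎

**Proof of Proposition 3.1.** We first show that every $\phi\in C_c(\mathbb R^d)$ satisfies
$$\Lambda(\phi):=\sup_x\sum_n|P^{n+1}\phi(x)-P^n\phi(x)|<\infty. \tag{10}$$
Take a ball $B$ containing the support of $\phi$, and take $c$ and $\nu=\nu_B$ from (P2). Put $s=c\mathbf 1_B$ and $Q=P-s\otimes\nu\ge0$. Since $Q1=1-s$, telescoping gives
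$$\sum_{i\ge0}Q^is\le1,\qquad \sum_{i\ge0}|Q^i\phi|\le\|\phi\|_\infty/c. \tag{11}$$
Expand $(Q+s\otimes\nu)^n$ according to the first and last occurrence of $s\otimes\nu$:
$$P^n\phi=Q^n\phi+\sum_{i+j+l=n-1}(Q^is)\,z_j\,\nu(Q^l\phi),\qquad z_0=1,\quad z_j=\nu(P^{j-1}s)\ \ (j\ge1).$$
Convolution with a summable sequence preserves bounded variation. By (11), it therefore suffices to prove that $\sum_j|z_{j+1}-z_j|<\infty$.

The numbers $\varphi_l=\nu(Q^{l-1}s)$, $l\ge1$, are nonnegative. They have sum at most one, and $\varphi_1=c>0$. The renewal equation $z_j=\sum_{l=1}^j\varphi_lz_{j-l}$ holds for $j\ge1$. In terms of generating functions,
$$\frac1{(1-\zeta)z(\zeta)}=\Psi(\zeta):=\frac{1-\varphi(\zeta)}{1-\zeta}.$$
By (P3), $z_j\to\mu(s)>0$. Abel's theorem then shows that $\Psi(\zeta)$ has a finite positive limit as $\zeta\uparrow1$. Hence $\sum_l\varphi_l=1$ and $\sum_l l\varphi_l<\infty$.

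Thus $\Psi(\zeta)=\sum_j\zeta^j\sum_{l>j}\varphi_l$ has summable coefficients. It has no zero in the closed unit disc, because $\Psi(1)>0$, and $\varphi_1>0$ forces $\operatorname{Re}\varphi(\zeta)<1$ for $\zeta\ne1$. By Wiener's lemma, $1/\Psi=(1-\zeta)z(\zeta)$ has absolutely summable coefficients. This proves (10).

Choose a sequence $\phi_j\in C_c$ that is dense in $C_0$, and numbers $c_j>0$ with $\sum_jc_j(\|\phi_j\|_\infty+\Lambda(\phi_j))<\infty$. The kernel
$$k_0(x,x')=\sum_jc_j^2\phi_j(x)\phi_j(x')$$
is bounded, continuous and has finite path length. Convergence in its MMD implies vague convergence. Vague convergence of probability measures to a probability measure is weak convergence, so $k_0$ is admissible. ∎

## B Derivation of the lower bounds

### B.1 Set-up

**Lemma B.1.** *There is a sequence $\gamma_N\sim\pi/\ln N$ with the following property for all large $N$. If $v_1,\dots,v_N$ lie in a ball of radius $r$ in a Hilbert space, then for some $1<j<N$ the convex hulls of $\{v_i:i<j\}$ and $\{v_i:i>j\}$ are at distance at most $\gamma_Nr$.*

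*Proof.* Center the ball at the origin, and put $v_i=0$ for all other $i\in\mathbb Z$. Let $M=\lfloor N/\ln N\rfloor$ and
$$w_j=\sum_{h=1}^M\Big(1-\frac hM\Big)\frac{v_{j+h}-v_{j-h}}h.$$
The Fourier multiplier of $v\mapsto w$ has modulus $\big|\sum_{h=1}^M(1-h/M)\,2\sin(h\omega)/h\big|$. This sum is a Fejér mean of the function $\pi-\omega$ on $(0,2\pi)$, so its modulus is at most $\pi$. By Parseval's identity, $\sum_j\|w_j\|^2\le\pi^2Nr^2$.

Some $j$ with $M<j\le N-M$ therefore has $\|w_j\|\le\pi r\sqrt{N/(N-2M)}$. Divide $w_j$ by $\sum_{h\le M}(1/h-1/M)\sim\ln N$. The result is a difference of points of the two convex hulls. ∎

Fix $R>0$ and $\varepsilon\in(0,1)$. A *staircase of length $N$ and horizon $T$* consists of states $x_1,\dots,x_N\notin B_R$ and integer times $0\le t_1,\dots,t_N\le T$ such that
$$\|P^{t_j}(x_i,\cdot)-\mu\|_{TV}\le\varepsilon\quad(i<j),\qquad P^{t_j}(x_i,B_R)\le\varepsilon\quad(i>j).$$

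**Lemma B.2.** *Let $k$ be admissible. Given a staircase with $N$ large, there are laws $p,q$ and a time $n\le T$ with*
$$\operatorname{MMD}_k(p,q)\le\gamma_Nr_k(R),\qquad \operatorname{MMD}_k(pP^n,qP^n)\ge\delta_k(R)-3\kappa\varepsilon.$$
*Suppose that for some $\vartheta>0$ and every $R,\varepsilon$ there are staircases for all large $T$, with $\ln N\ge(\vartheta-o(1))\ln T$. Then*
$$\liminf_{T\to\infty}\frac{G_k(T)}{\ln T}\ge\frac{\vartheta\,\delta_k}{\pi r_k}.$$

*Proof.* Apply Lemma B.1 to $v_i=\Phi(x_i)$. This gives an index $j$, a law $p$ on $\{x_i:i<j\}$ and a law $q$ on $\{x_i:i>j\}$ that satisfy the first inequality.

Take $n=t_j$. In total variation, $pP^n$ is within $\varepsilon$ of $\mu$, and $qP^n$ is within $2\varepsilon$ of its conditioning on the complement of $B_R$. The second inequality follows. For the last claim, take the ratio and let $T\to\infty$, then $\varepsilon\to0$, then $R\to\infty$. ∎

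**Proof of Theorem 3.3.** (i) Take any admissible $k_0$. Uniform ergodicity gives $\sup_x\|y_n(x)\|\le C\theta_0^n$ for some $\theta_0<1$. For $\theta\in(\theta_0,1)$, the kernel
$$k(x,x')=\sum_{n\ge0}\theta^{-2n}\langle y_n(x),y_n(x')\rangle$$
is admissible. Shifting the index shows that $g_k(1)\le\theta$.

(ii) We claim that for all $R,\varepsilon,t$ there is a state $x$ with $P^n(x,B_R)\le\varepsilon$ for all $0\le n\le t$. Otherwise, for some $R,\varepsilon,t$, every $x$ would have $P^n(x,B_R)>\varepsilon$ for some $n\le t$. Then (P2) would give $P^{t+1}(x,\cdot)\ge\varepsilon c^{t+1}\nu_{B_R}$ for all $x$, and the chain would be uniformly ergodic.

Now construct a staircase inductively. By (P3), choose $t_j\ge t_{j-1}$ so large that the laws started from $x_1,\dots,x_{j-1}$ are within $\varepsilon$ of $\mu$ at time $t_j$. Then choose $x_j$ by the claim, with $t=t_j$. This gives staircases of every length. Apply Lemma B.2 with $R$ large, $\varepsilon$ small and $\gamma_N\kappa\le\rho$. Finally, $g_k(n)\le g_k(1)^n$, so unbounded gains force $g_k(1)>1$. ∎

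### B.2 Hitting times of Langevin dynamics

Rescaling $V$ and $\beta$, we may assume that the lag is one. Let $B=B_{R_0}$ be a large ball, let $\tau$ be its hitting time for the diffusion, and put $h(x)=\mathbb E_x\tau$.

The diffusion is elliptic and positive recurrent. Hence $h$ is finite and continuous, vanishes on $B$, and solves
$$\beta^{-1}\Delta h-\nabla V\cdot\nabla h=-1$$
outside $B$ [20, Chapters 3–4]. By elliptic regularity it is smooth there, up to $\partial B$.

**Lemma B.3.** *Under either hypothesis of Theorem 3.4, and for $R_0$ large enough, there is $C_v$ such that $\operatorname{Var}_x\tau\le C_vh(x)$ for all $x$.*

*Proof.* Apply Itô's formula to the martingale $\mathbb E_x[\tau\mid\mathcal F_t]=t\wedge\tau+h(X_{t\wedge\tau})$. This gives
$$\operatorname{Var}_x\tau=\frac2\beta\,\mathbb E_x\int_0^\tau|\nabla h(X_t)|^2dt \tag{12}$$
whenever the right side is finite.

*Convexity outside a compact set.* Choose $R_0$ so that $\nabla^2V\succeq0$ outside $B_{R_0-1}$. There is $L$ such that $h(z)\le L\operatorname{dist}(z,B)$ on $B_{R_0+1}$. Start two solutions from $x,x'\notin B$ with $|x-x'|<1$, driven by the same Brownian motion. Stop at the first time $\varsigma$ at which either one hits $B$.

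Before $\varsigma$, as long as the solutions are at distance less than one, the segment between them lies outside $B_{R_0-1}$. Their distance therefore never increases. At time $\varsigma$, one solution lies on $\partial B$ and the other is within $|x-x'|$ of it. By the strong Markov property,
$$|h(x)-h(x')|=|\mathbb E[h(X_\varsigma)-h(X'_\varsigma)]|\le L|x-x'|.$$
Thus $|\nabla h|\le L$, and (12) proves the claim.

*One dimension.* Write $\varrho$ for the density of $\mu$, and let $\operatorname{Var}_\mu\phi\le C_P\int\phi'^2d\mu$ be the Poincaré inequality. Choose $B$ to contain the median of $\mu$. We treat $x>R_0$; the other side is symmetric. The Green function formula for a recurrent diffusion states that, for $\phi\ge0$,
$$\mathbb E_x\int_0^\tau\phi(X_t)\,dt=\beta\int_{R_0}^x\frac1{\varrho(z)}\int_z^\infty\phi\,d\mu\;dz. \tag{13}$$
In particular $h'(z)=\beta\mu[z,\infty)/\varrho(z)$.

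Fix $R_0<z<Z$ and put $I=\int_z^Zh'^2d\mu$. Let $\phi$ vanish on $(-\infty,z]$ and have derivative $h'\mathbf 1_{[z,Z]}$. Since $\mu(\phi\neq0)\le1/2$, we have $\int\phi^2d\mu\le2\operatorname{Var}_\mu\phi\le2C_PI$. By Fubini's theorem and the Cauchy–Schwarz inequality,
$$I=\beta\int\phi\,d\mu\le\beta\sqrt{2C_PI\,\mu[z,\infty)}.$$
Letting $Z\to\infty$ gives $\int_z^\infty h'^2d\mu\le2C_P\beta^2\mu[z,\infty)$. Now (12) and (13) give $\operatorname{Var}_x\tau\le4C_P\beta\,h(x)$. ∎

**Proof of Theorem 3.4.** For $0\le b\le n$, the strong Markov property gives
$$\|P^n(x,\cdot)-\mu\|_{TV}\le2\,\mathbb P_x(\tau>n-b)+\sup_{z\in B}\|P^{\lfloor b\rfloor}(z,\cdot)-\mu\|_{TV}. \tag{14}$$
If $h$ were bounded, then (14) with $b=n/2$, Markov's inequality and (P3) would give uniform ergodicity. So $h$ is unbounded. By continuity it takes every positive value.

Fix $R$ and $\varepsilon$. Put $s=\lceil4\sqrt{C_vT/\varepsilon}\,\rceil$ and $N=\lfloor T/s\rfloor$. For $1\le i,j\le N$, choose $x_i$ with $h(x_i)=is$, and set $t_j=js$. Lemma B.3 and Chebyshev's inequality give
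$$\mathbb P_{x_i}(|\tau-is|\ge s/2)\le\varepsilon/4.$$
For $i<j$, apply (14) with $b=s/2$. It gives $\|P^{t_j}(x_i,\cdot)-\mu\|_{TV}\le\varepsilon$ once $T$ is large.

Let $h_R=\max_{B_R}h$, and take $T$ so large that $s>4h_R$. Then $x_i\notin B_R$. From any point of $B_R$, the diffusion hits $B$ within time $2h_R$ with probability at least $1/2$. Hence, for $i>j$,
$$P^{t_j}(x_i,B_R)\le2\,\mathbb P_{x_i}(\tau\le js+2h_R)\le\varepsilon.$$
We have built staircases with $\ln N\sim\frac12\ln T$, so Lemma B.2 gives the lower bound. The two alternatives follow from Proposition 3.1 and Theorems 3.2 and 3.3. ∎

## C Linear systems with a nonlinear residual

In this appendix $|\cdot|$ is a norm in which $A$ is a strict contraction. Changing the norm affects the constants below, but not $\delta_k$ or $r_k$. The solution of (2) started at $x$ satisfies
$$X_n=A^nx+Z_n,\qquad \sup_{n,x}\mathbb E|Z_n|\le C. \tag{15}$$
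We also have the drift condition $\mathbb E_x|X_1|\le\|A\|\,|x|+C$ and the minorization (P2). Harris' theorem [21] therefore gives an invariant law $\mu_f$ and a number $\theta\in[\|A\|,1)$ with
$$\|P_f^n(x,\cdot)-\mu_f\|_{TV}\le C(1+|x|)\theta^n. \tag{16}$$
The constants depend only on $A$, the noise covariance and a bound for $\|f\|_\infty$.

**Proof of Theorem 3.5.** *Lower bound.* Fix $R$, $\varepsilon$ and a unit vector $v$. For an integer $s\ge1$, put
$$x_i=A^{-is}v,\qquad t_j=js,\qquad N=\lfloor T/s\rfloor.$$
If $i>j\ge0$, then $|A^{js}x_i|\ge\theta^{-s}$. For large $s$, this and (15) give $x_i\notin B_R$ and $P_f^{js}(x_i,B_R)\le C/(\theta^{-s}-R)$.

The process started at $x_i$ has $\mathbb E|X_{is}|\le1+C$. For $i<j$, (16) therefore gives $\|P_f^{js}(x_i,\cdot)-\mu_f\|_{TV}\le C\theta^s$. A sufficiently large $s$, independent of $T$, thus produces a staircase. Lemma B.2 applies with $\vartheta=1$.

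*The base kernel.* The RKHS of (5) is $\mathbb H_0=wH^\ell$. It contains $C_c^\infty$, so $k_0$ is admissible. Put $e=\mathcal E_0\mu_f$, which is nonzero because $k_0>0$. Let
$$n(x)=\min\{n\ge0:|A^nx|\le1\}.$$
For $n<n(x)$ we have $|A^nx|\ge\theta^{-(n(x)-1-n)}$. The inequality $w(z+z')\le Cw(z)(1+|z'|)$ and (15) give
$$\|\mathcal E_0P_f^n(x,\cdot)\|\le C\,\mathbb E\,w(X_n)\le C\theta^{n(x)-n}.$$
For $n\ge n(x)$, apply (16) from time $n(x)$ onwards. This gives $\|y_n(x)\|\le C\theta^{n-n(x)}$. Hence
$$y_n(x)=-e\,\mathbf 1_{\{n<n(x)\}}+z_n(x),\qquad \|z_n(x)\|\le C\theta^{|n-n(x)|}. \tag{17}$$
In particular, $k_0$ has finite path length.

*The constant.* Since $A$ is invertible, $n(x)\to\infty$ as $|x|\to\infty$. In this limit,
$$[z(x)]^2\le C\sum_n\frac{\|z_n(x)\|^2}{\ln(n+2)}\to0.$$
By (17) and Lemma A.1, $\limsup_{|x|\to\infty}[y(x)]\le\|e\|$.

View the feature $y(x)$ in the orthogonal sum of the two Hilbert spaces defined by the two terms of $\|\cdot\|_*^2$. As $|x|\to\infty$, its first component converges to the constant sequence $-e$, whose norm is $\|e\|$. Its second component has norm at most $\eta\|e\|+o(1)$. The embedding of $\mu_f$ is zero. Therefore
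$$\delta_k\ge\|e\|,\qquad r_k\le\eta\|e\|.$$
For the second inequality, project the center $(-e,0)$ onto the closed span of the features, which does not increase its distance to any feature.

Combining these bounds with the lower bound and Theorem 3.2 gives
$$\frac1{\pi\eta}\le\frac{\delta_k}{\pi r_k}\le\liminf_{T\to\infty}\frac{G_k(T)}{\ln T}\le\limsup_{T\to\infty}\frac{G_k(T)}{\ln T}\le\frac1{\pi\eta}.$$
∎

**Proof of Theorem 3.6.** Fix a measurable $\phi$ with $|\phi|\le1$, and put
$$F_j(z)=\mathbb E\,(P_{\hat f}^j\phi)(z+\xi_0)-\mu_{\hat f}(\phi).$$
Differentiating the Gaussian density and using (16) gives
$$|\partial^\alpha F_j(z)|\le C\theta^j(1+|z|),\qquad |\alpha|\le\ell+1. \tag{18}$$

*Model error.* We have
$$(P_f-P_{\hat f})P_{\hat f}^j\phi(x)=F_j(Ax+f(x))-F_j(Ax+\hat f(x)).$$
By (18), its absolute value is at most $C\theta^j\Delta$. The identity $P_f^T-P_{\hat f}^T=\sum_{i<T}P_f^i(P_f-P_{\hat f})P_{\hat f}^{T-1-i}$ then gives
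$$\|pP_f^T-pP_{\hat f}^T\|_{TV}\le C\Delta. \tag{19}$$

*Initial ambiguity.* Put
$$h_j(x)=(P_{\hat f}-P_0)P_{\hat f}^j\phi(x)=\int_0^1\nabla F_j(Ax+t\hat f(x))\cdot\hat f(x)\,dt.$$
Every term in a derivative of $h_j$ contains $\hat f$ or one of its derivatives as a factor. By (18), all derivatives of $h_j/w$ up to order $\ell$ are bounded by $C\theta^j(1+|x|)^{-d}$. This bound is square integrable, so $\|h_j\|_{\mathbb H_0}\le C\theta^j$.

Let $\sigma=p-q$. By Theorem 3.2 for $P_0$, for all $i\le T$,
$$\sqrt{u_0}\,\|\mathcal E_0(\sigma P_0^i)\|\le\operatorname{MMD}_k(pP_0^i,qP_0^i)\le C\ln(T+2)\operatorname{MMD}_k(p,q). \tag{20}$$
Telescoping gives $(\sigma P_{\hat f}^T-\sigma P_0^T)(\phi)=\sum_{i<T}(\sigma P_0^i)(h_{T-1-i})$. Hence
$$\|\sigma P_{\hat f}^T-\sigma P_0^T\|_{TV}\le C\ln(T+2)\operatorname{MMD}_k(p,q). \tag{21}$$
Finally, write
$$pP_f^T-qP_{\hat f}^T=(pP_f^T-pP_{\hat f}^T)+(\sigma P_{\hat f}^T-\sigma P_0^T)+\sigma P_0^T.$$
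Bound the three terms by (19), (21) and (20), using $\operatorname{MMD}_k\le\kappa\|\cdot\|_{TV}$ for the first two. ∎

## D Remaining proofs

**Proof of Lemma 2.2.** The upper bound is the definition of $g_k(n)$. If $q$ has full support, the laws with bounded density with respect to $q$ are weakly dense. The ratio that defines $g_k(n)$ is weakly continuous at every pair of distinct laws. Its supremum can therefore be taken over distinct laws $p',p''$ with bounded densities.

For small $t>0$, the measure $q+t(p'-p'')$ is a probability measure. Paired with $q$, it has the same ratio as $(p',p'')$. Take $t=\rho/\operatorname{MMD}_k(p',p'')$. ∎

**Proof of Corollary 3.7.** By the law of large numbers for Hilbert–Schmidt operators, $\hat{\mathcal P}_\lambda$ converges in norm, almost surely, to its population version $\mathcal P_\lambda$.

Let $\iota:\mathbb H\to L^2(\mu)$ be the inclusion. Then $\mathcal P_\lambda^*=(\iota^*\iota+\lambda)^{-1}\iota^*P\iota$, and so
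$$\iota(\mathcal P_\lambda^*)^n=(S_\lambda P)^n\iota,\qquad S_\lambda=\iota\iota^*(\iota\iota^*+\lambda)^{-1}.$$
The operators $S_\lambda$ are contractions. By density of $\mathbb H$, they converge strongly to the identity. Thus $(\mathcal P_\lambda^*)^n\phi\to P^n\phi$ in $L^2(\mu)$ for every $\phi\in\mathbb H$.

Suppose that $\|\mathcal P_\lambda^n\|\le L$ along a sequence $\lambda\downarrow0$. By weak compactness, $P^n\phi$ agrees $\mu$-almost everywhere with an element of $\mathbb H$ of norm at most $L\|\phi\|$. Both functions are continuous and $\mu$ has full support, so they agree everywhere. By duality, $g_k(n)\le L$. The last statement follows from Theorem 3.3(ii). ∎

**Proof of Proposition 4.1.** By Bochner's theorem, $k(x,x')=\int e^{i\omega\cdot(x-x')}\nu(d\omega)$ for a finite measure $\nu$. Let $s_n^2\le s_\infty^2=(\alpha\beta)^{-1}$ be the variance of each coordinate after $n$ steps. Every finite signed measure $\sigma$ of mass zero is a multiple of a difference of two laws, and
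$$\|\mathcal E(\sigma P^n)\|^2=\int|\hat\sigma(a^n\omega)|^2e^{-s_n^2|\omega|^2}\nu(d\omega). \tag{22}$$
Any smooth real radial function with compact support away from zero is the Fourier transform of such a $\sigma$.

(i) Here $\nu$ has a positive, continuous, radially decreasing density. A change of variables in (22) gives $g_k(n)^2\le a^{-dn}$. Equality is approached when $\hat\sigma$ is supported on annuli that shrink to the origin.

(ii) By admissibility, $\nu$ is not concentrated at zero. Hence some annulus $Z=\{b\le|\omega|\le2b\}$ with $b>0$ has $\nu(Z)>0$. Let $Z'=\{b/2\le|\omega|\le3b\}$, and choose a smooth radial $\chi$ with $\mathbf 1_Z\le\chi\le\mathbf 1_{Z'}$. Taking $\hat\sigma(\omega)=\chi(a^{-n}\omega)$ in (22) gives
$$g_k(n)^{-2}\le e^{4b^2s_\infty^2}\,\frac{\nu(a^nZ')}{\nu(Z)}.$$
The sets $a^nZ'$ have bounded overlap, so the right side is summable. The sequence $G_k(n)^{-2}$ is then summable and nonincreasing. Hence it is $o(1/n)$.

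(iii) Take a Gaussian $k_0$ and put $k(x,x')=\sum_nu_n\mathbb E\,k_0(X_n,X_n')$, for independent copies of the chain started at $x$ and $x'$. This kernel depends only on $x-x'$, and
$$\operatorname{MMD}_k(p,q)^2=\sum_nu_n\operatorname{MMD}_{k_0}(pP^n,qP^n)^2.$$
It is admissible, and $g_k(T)^2\le\sup_nu_n/u_{n+T}=O(T\ln^{3/2}T)$. ∎

**Proof of Proposition 4.2.** Nonexpansiveness is immediate, and $D\ge\operatorname{MMD}_{k_0}$. By (9), the map $x\mapsto y(x)$ is bounded and continuous in the supremum norm. Weak convergence therefore implies convergence in $D$, by Skorokhod's representation and dominated convergence.

Let $x_1,\dots,x_m$ be the samples. Symmetrization with independent random signs $\epsilon_i$ gives
$$\mathbb E\,D(\hat p_m,p)\le\frac2m\,\mathbb E\sup_n\Big\|\sum_{i=1}^m\epsilon_iy_n(x_i)\Big\|.$$
By (6), each $y(x_i)$ is the expectation of a random step $v_i\mathbf 1_{\tau_i}$ with $\|v_i\|\le\Lambda$. By Jensen's inequality, we may replace the paths by these steps, drawn independently of the signs.

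Condition on the steps, and order the indices by decreasing $\tau_i$. The sums $\sum_{i:\tau_i>n}\epsilon_iv_i$ are then values of a single Hilbert-valued martingale. Doob's $L^2$ inequality bounds their expected maximal norm by $2\Lambda\sqrt m$. ∎
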